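# Sensors versus Record Length in the Power Spectral Identification of Random Unweighted Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahrampour and Preciado reconstruct a directed network of $N$ identical LTI systems, driven by noise of unknown spectrum, by measuring every node in $N+1$ experiments. We study how far these measurements can be reduced when the network is stable, unweighted and random with fixed edge density, and the nodal dynamics and coupling gain are known. For all but finitely many gains, two exact power spectra determine almost every such network, up to relabeling of the unmeasured nodes. They may come from two sensors, or from one sensor and one grounding. One spectrum never suffices. We then bound the cost in data under Gaussian noise. With $m$ sensors and no grounding, every method needs $L$ samples per sensor with $\log(2mL)\ge cN/m$. Conversely, at a suitably weak gain and for a regular unknown noise spectrum, $\log L=O\big((N/m)^2\log^2(N/m)\log N\big)$ suffices for an exhaustive-search algorithm when $2\le m\le N/2$.

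## I. Introduction

Many networks can be observed only through their response to ambient noise, and much work has gone into recovering their links from output spectra. Materassi and Salapaka [3] used Wiener filters for this purpose. Hayden, Yuan and Gonçalves [4] proved that minimum-phase networks are identifiable, and Talukdar et al. [5] exploited phase information. Shahrampour and Preciado [1] treated arbitrary directed networks of identical systems with an unknown noise spectrum by grounding each node in turn, following an idea of Nabi-Abdolyousefi and Mesbahi [2]. The methods in [1] and [3]–[5] measure all the nodes.

With fewer sensors, the available conclusions are weaker or need structural information. Radial networks can be learned with some latent nodes [6]. Laplacian eigenvalues can be recovered from a few signals [7], and weights can be identified on suitable known graphs [8]. For unknown graphs, partial observations leave cospectral ambiguities [9]. In graph theory, Wang and Xu [10] analyzed such ambiguities through rational orthogonal matrices, and Xiang [11] recently proved that almost all undirected graphs are determined by their generalized spectrum.

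In this paper, we consider the model of [1] on a random unweighted directed graph of fixed density, with known nodal dynamics and a known common gain. We obtain three results.

1. For all but finitely many gains, the ratio of two exact power spectra at one frequency determines almost every network, including the links between unmeasured nodes, up to relabeling those nodes. Two is the minimum. The Boolean algorithm of [1], which covers all nonnegatively weighted networks, uses order $N^3$ spectral values.
2. Under Gaussian noise, $J$ prescribed experiments with $m$ sensors and $L$ samples can succeed only if $Jm^2\log^2(2JmL)\ge cN^2$. Without grounding, two sensors therefore need exponentially long records, and polynomial records need $\Omega(N/\log N)$ sensors.
3. At a suitably weak gain, and for Gaussian noise with a regular unknown spectrum, the resulting lower bound on $\log L$ for one experiment is attained up to squaring and logarithmic factors. At such a gain, any fixed fraction of the sensors suffices with polynomial records.

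To our knowledge, these are the first results that recover almost all directed topologies in this model from a bounded number of sensors. One ingredient, Lemma 6, is a directed and rooted analogue of Xiang's theorem. We prove it separately, using the randomness of the edge directions.

Section II describes the problem, and Section III develops the properties of random networks that we need. Section IV treats exact spectra (IV.A), truncated spectra (IV.B), finite records (IV.C) and the lower bound (IV.D). Section V concludes.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ m,\ \mu$ | Number of nodes, number of sensors, and $\mu=N/m$ |
| $e_i,\ E$ | Standard basis vector, and $E=[e_1\cdots e_m]$ |
| $h,\ \eta$ | Nodal transfer function, and $\eta=\sup_\omega\lvert h(\mathbf j\omega)\rvert$ |
| $S_w,\ \mathbf S$ | Noise power spectral density (PSD), and output cross-spectral matrix |
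| $\overline{\mathbb F}_p$ | Algebraic closure of the field with $p$ elements |
| w.h.p. | With probability tending to one as $N\to\infty$ |

## II. Preliminaries & Problem Description

### A. Graph Theory

A *network* is a matrix $G=[g_{ij}]\in\{0,1\}^{N\times N}$ with zero diagonal, where $g_{ij}=1$ if node $j$ drives node $i$. In the *random network*, the off-diagonal entries are independent and equal to one with a fixed probability $\theta\in(0,1)$. We put $q=\max\{\theta,1-\theta\}$.

The characteristic polynomial of $G$ is $\chi$. After deleting node 1, node 2, or both, it becomes $\chi_1$, $\chi_2$ or $\chi_{12}$. We write $H_j$ for $G$ with nodes $1,\dots,j$ deleted, and
$$G=\begin{bmatrix}0&r^T\\ a&H\end{bmatrix},\quad H=H_1,\qquad \frac{\chi(z)}{\chi_1(z)}=z-r^T(zI-H)^{-1}a. \tag{1}$$
A matrix is *cyclic* if all its eigenspaces are one-dimensional.

**Definition 1.** Let the sensors be at nodes $1,\dots,m$. Two networks are *equivalent* if they differ by a permutation of the nodes that fixes every sensor.

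### B. Dynamical Network Model & Problem Statement

The nodes evolve according to
$$\dot x_i=Ax_i+b\Big(\kappa\sum_j g_{ij}y_j+w_i\Big),\qquad y_i=c^Tx_i. \tag{2}$$
The size $N$, the gain $\kappa$ and the transfer function $h(s)=c^T(sI-A)^{-1}b$ are known. We assume the following.

- **A1.** The $w_i$ are uncorrelated, zero-mean, wide-sense stationary processes with a common unknown PSD $S_w$.
- **A2.** $S_w>0$ on an interval $(-\Omega,\Omega)$.
- **A3.** $A$ is Hurwitz, $h\not\equiv0$, and $0<\kappa\le 1/(2N\eta)$.

The first two assumptions are those of [1]. *Grounding* a set of nodes deletes their rows and columns from $G$. By A3 and the small-gain theorem, every network is stable, grounded or not.

Since the transfer matrix of (2) is $h(I-\kappa hG)^{-1}$, we have
$$\mathbf S(\omega)=S_w(\omega)|h|^2\,W(\kappa h,\kappa\bar h),\qquad W(\alpha,\beta)=(I-\alpha G)^{-1}(I-\beta G^T)^{-1}, \tag{3}$$
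where $h=h(\mathbf j\omega)$. Assumption A3 gives
$$\tfrac49I\preceq W(\kappa h,\kappa\bar h)\preceq4I. \tag{4}$$
Equivalent networks have the same spectra at the sensors.

**Problem 2.** Find how many sensors and samples are needed to recover the random network $G$ up to equivalence.

A competing network $G'$ may be any network on $N$ nodes, with its own noise spectrum. Primes mark the quantities associated with $G'$.

## III. Theoretical Results

We use two published estimates.

**Lemma 3.**

(a) (Tao and Vu [12, Thm. 1.3].) Consider a symmetric $n\times n$ matrix with zero diagonal and i.i.d. entries of a fixed nonconstant real law above the diagonal. For large $n$, its eigenvalues are distinct with probability at least $1-n^{-2}$.

(b) (Jain [13, Thm. 1.1].) Let the $n\times n$ matrix $X$ have i.i.d. entries of a fixed law with mean zero and variance one. There is a constant $C$ such that, for every fixed complex $M$ with $\|M\|\le2^{n^{0.001}}$ and every $\varepsilon\ge2^{-n^{0.001}}$,
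$$\Pr\Big[\sigma_{\min}(X+M)\le\big(C(\|M\|+\sqrt n)\,n^2/\varepsilon\big)^{-300\log(1/\varepsilon)/\log n}\Big]\le C\varepsilon .$$

We also use two elementary facts, valid over every field.

- **Odlyzko's bound** [14]. A vector of independent Bernoulli($\theta$) entries lies in a given affine subspace of codimension $k$ with probability at most $q^k$, because $k$ of its entries are then determined by the others.
- **Bordering.** Adding a row and a column to a square matrix raises its nullity by at most one. If the new row is outside the old row space and the new column is outside the old column space, the nullity drops by one. Tracking nullity in this way follows [18].

The next lemma extends Odlyzko's bound to equations with unknown parameters. Its proof adapts the zero-pattern argument of Rónyai, Babai and Ganapathy [15].

**Lemma 4.** Let $B_0,\dots,B_t$ be linear maps between two finite-dimensional spaces over a field, with domain of dimension at most $D$. Let $V$ be a set of vectors $v$ for which $B_1v,\dots,B_tv$ span at least $k\ge1$ dimensions. Let $\xi_1,\dots,\xi_t\in\{0,1\}$ be independent, each taking either value with probability at most $q$. Then
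$$\Pr\Big[\exists v\in V:\ B_0v+\sum_i\xi_iB_iv=0\Big]\le(k+1)^{3D}q^k .$$

*Proof.* Order the $k$-subsets of $\{1,\dots,t\}$. For $v\in V$, let $I(v)$ be the first subset $I$ for which $(B_iv)_{i\in I}$ is independent. For each $I$ that occurs, choose $v_I$ with $I(v_I)=I$, and a $k\times k$ minor of $(B_iv)_{i\in I}$ that is nonzero at $v_I$. This minor vanishes at $v_{I'}$ whenever $I'$ comes after $I$. The chosen minors are thus linearly independent polynomials in $v$ of degree $k$, so at most $(k+1)^D$ subsets occur.

Fix $I$ and condition on the $\xi_j$ with $j\notin I$. Call $\sigma\in\{0,1\}^I$ *bad* if the equation with $\xi_I=\sigma$ has a solution $v_\sigma\in V$ with $I(v_\sigma)=I$. For a bad $\sigma$, choose a $k\times k$ minor $\Delta$ of $(B_iv)_{i\in I}$ that is nonzero at $v_\sigma$. Define $\Delta_i$ by replacing the column $B_iv$ with $-(B_0+\sum_{j\notin I}\xi_jB_j)v$. Then $\Delta_i(v_{\sigma'})=\sigma'_i\Delta(v_{\sigma'})$ for every bad $\sigma'$. Hence
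$$\prod_{i\in I}\big(\Delta_i-(1-\sigma_i)\Delta\big)$$
is nonzero at $v_\sigma$ and zero at every other $v_{\sigma'}$. These polynomials are linearly independent and have degree $k^2$. There are therefore at most $(k^2+1)^D$ bad patterns, each of probability at most $q^k$. Summing over $I$ finishes the proof. ∎

The following lemma will let us cancel the unknown noise spectrum. Its first step uses a counting idea of O'Rourke and Wood [17], and its second step recovers a controllability result of Luh and O'Rourke [16].

**Lemma 5.** W.h.p., $\chi_1$ and $\chi_2$ are coprime, and each is coprime to $\chi$ and to $\chi_{12}$.

*Proof.* Let $k=\lceil\log^2N\rceil$ and $n_0=\lceil N/3\rceil$. For $n_0\le n\le N$, let $G_n$ be the leading $n\times n$ block of $G$.

*Step 1: w.h.p., every eigenvalue of every $G_n$ has algebraic degree at least $k$.* These eigenvalues are algebraic integers whose conjugates have modulus at most $N$. Counting minimal polynomials shows that only $\exp(O(\log^5N))$ such numbers have degree below $k$. Fix one of them, $\lambda$, and write
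$$G_n-\lambda I=\begin{bmatrix}Y_1&X\\ Z&Y_2\end{bmatrix},$$
where $X$ and $Z$ are square of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Their entries are i.i.d., except for one entry $-\lambda$ of $Z$ when $n$ is odd. That entry amounts to a deterministic shift and conditioning on an event of probability $1-\theta$.

Apply Lemma 3(b), after centering and scaling, with $\varepsilon=\exp(-\log^6N)$. Except with probability $O(\varepsilon)$, we have $\|Z^{-1}\|\le\exp(O(\log^{11}N))$. Given such a $Z$ and $Y_1,Y_2$, a second application shows that $X-Y_1Z^{-1}Y_2$ is singular with probability $O(\varepsilon)$. A union bound over $n$ and $\lambda$ completes the step.

*Step 2: consecutive blocks.* Condition on a $G_n$ with the property in Step 1. For each eigenvalue $\lambda$, choose an eigenvector $v$ with entries in $\mathbb Q(\lambda)$. A rational row that annihilates $v$ also annihilates its conjugates, which span at least $k$ dimensions. Thus the next row of $G$ lies in the row space of $G_n-\lambda I$ with probability at most $q^k$. The same holds for the next column.

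Consequently, w.h.p., for all $n$ and $\lambda$, a positive nullity of $G_n-\lambda I$ drops by one at the next step. All nullities are then at most one for $n\ge2n_0$, and from that point consecutive blocks share no eigenvalue. Placing nodes 1 and 2 last, in either order, proves the claims involving $\chi$ and $\chi_{12}$.

*Step 3: the pair $\chi_1,\chi_2$.* As in (1),
$$\chi_2(z)/\chi_{12}(z)=z-\hat r^T(zI-H_2)^{-1}\hat a,$$
where $\hat r,\hat a$ are the restrictions of $r,a$ to nodes $3,\dots,N$. Condition on $H_1$ and $\hat a$. By the previous steps, we may assume that $(H_2,\hat a)$ is controllable, and that the roots of $\chi_1$ have degree at least $k$ and are not eigenvalues of $H_2$.

If a root of $\chi_1$ is a root of $\chi_2$, then $\hat r^T(\lambda I-H_2)^{-1}\hat a=\lambda$ for each of its conjugates $\lambda$. Any $k$ of the vectors $(\lambda I-H_2)^{-1}\hat a$ are independent, since a relation would give $f(H_2)\hat a=0$ for a nonzero polynomial $f$ of degree below $k$. A common root therefore has probability at most $Nq^k$. ∎

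When $\chi$ and $\chi_1$ are coprime, the realizations $(G,e_1,e_1^T)$ and $(H,a,r^T)$ are minimal. In particular, $G$ is cyclic.

We now show that a random network has no nontrivial rational rotation into another network. The reduction modulo a prime is due to Wang and Xu [10].

**Lemma 6.** W.h.p., every rational orthogonal matrix $Q$ for which $Q^THQ$ and $Q^Tr$ have entries in $\{0,1\}$ is a permutation matrix.

*Proof.* Put $n=N-1$, $T=H+H^T$, $g=\lceil\log^2n\rceil$ and $k=\lfloor\sqrt n\rfloor$. For $\lfloor n/2\rfloor\le j\le n$, let $T_j$ be the leading $j\times j$ block of $T$. Let $\mathcal P_j$ be the set of primes dividing the discriminant of its characteristic polynomial. By Lemma 3(a), w.h.p. all these discriminants are nonzero. They have modulus at most $(4n)^{n^2}$, so $|\mathcal P_j|\le n^3$.

*Step 1: w.h.p., every eigenspace of $T$ over every $\overline{\mathbb F}_p$ has dimension at most $g$.* Condition on $T_j$ with nonzero discriminant. If $T_j-\lambda I$ has nullity at least $g$ over $\overline{\mathbb F}_p$, then $p\in\mathcal P_j$. There are at most $n^4$ such pairs $(p,\lambda)$. For each, Odlyzko's bound and bordering show that the nullity drops at the next step, except with probability $q^g$.

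Since $n^5q^g\to0$, w.h.p. the nullities satisfy $d_{j+1}\le\max\{d_j-1,g\}$ for all $j,p,\lambda$. They start at no more than $\lfloor n/2\rfloor$, so $d_n\le g$.

*Step 2: w.h.p., for $p\in\mathcal P_n$, no subspace of $\overline{\mathbb F}_p^{\,n}$ of dimension between $1$ and $k$ is invariant under both $H$ and $H^T$.* Condition on $T$. We may assume the conclusions above. By Chernoff's bound, we may also assume that each row of $T$ has at least $d=\lceil\theta(1-\theta)n\rceil$ entries equal to one. The remaining randomness is
$$H=H^\circ+\sum_{i<j,\ T_{ij}=1}\xi_{ij}(e_ie_j^T-e_je_i^T),$$
with $H^\circ$ fixed and independent fair bits $\xi_{ij}$.

A subspace of the stated kind is $T$-invariant. It therefore lies in $\ker f(T)$ for a monic divisor $f$, of degree at most $k$, of the characteristic polynomial of $T$. There are at most $(n+1)^k$ such divisors, and $\dim\ker f(T)\le kg$. Moreover, $Hv-v'=0$ for some $v,v'\in\ker f(T)$ with $v\ne0$.

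If $v_i\neq0$, the vectors $v_je_i-v_ie_j$ with $T_{ij}=1$ are independent. Lemma 4, applied to the pair $(v,v')$, bounds the total probability by
$$n^3(n+1)^k(d+1)^{6kg}q^d\to0 .$$

*Step 3: w.h.p., for $p\in\mathcal P_n$, no nonzero subspace invariant under $H$ and $H^T$ is annihilated by $r^T$.* Condition on an $H$ satisfying the previous steps. Let $M_1,\dots,M_t$ be a basis of the unital algebra generated by $H$ and $H^T$ over $\overline{\mathbb F}_p$. By Step 2, the matrix $[M_1v\cdots M_tv]$ has rank above $k$ for every $v\ne0$.

A subspace of the stated kind contains an eigenvector $v$ of $T$, and $r^T[M_1v\cdots M_tv]=0$. Apply Lemma 4 on each eigenspace, with $B_0=0$, $\xi=r$, and $B_iv$ the $i$-th row of this matrix. The total probability is at most $n^4(k+1)^{3g}q^k\to0$.

*Step 4: conclusion.* Let $\ell$ be the least common denominator of $Q$, and suppose that a prime $p$ divides $\ell$. Put $Y=\ell Q$ and $H'=Q^THQ$. Modulo $p$,
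$$Y\ne0,\qquad HY=YH',\qquad H^TY=YH'^T,\qquad Y^TY=0,\qquad r^TY=0 .$$
The column space of $Y$ is thus nonzero, invariant under $H$ and $H^T$, and annihilated by $r^T$.

It also contains an eigenvector $v$ of $T$, with eigenvalue $\lambda$ say, such that $v^Tv=0$. The hyperplane $v^\perp$ is $T$-invariant and contains $v$, and $T$ acts as $\lambda$ on the quotient. Hence $\lambda$ is a repeated eigenvalue and $p\in\mathcal P_n$, contradicting Step 3.

Therefore $Q$ is integral, so it is a signed permutation. The vectors $(H^T)^jr$ are nonnegative and, by Lemma 5, span $\mathbb R^n$. Their images under $Q^T$ are also nonnegative, so all signs are positive. ∎

Our last lemma bounds the controllability and observability indices of the sensor set.

**Lemma 7.** Let $3\le m\le N/2$ and $\nu=\lceil C\mu\log\mu\rceil$, with $C$ sufficiently large in terms of $\theta$. W.h.p., $H_m$ is cyclic and both $[E\ \ GE\cdots G^{\nu-1}E]$ and $[E\ \ G^TE\cdots(G^T)^{\nu-1}E]$ have rank $N$.

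*Proof.* Cyclicity follows from Lemma 5 applied to $H_m$. Since $G^T$ has the law of $G$, it suffices to treat the first matrix. Let $b_1,\dots,b_m$ be the columns of the lower left $(N-m)\times m$ block of $G$. The columns of $E,\dots,G^jE$ span
$$\mathbb R^m\oplus\operatorname{span}\{H_m^tb_i:\ t<j,\ i\le m\}.$$

Put $D=\lceil2\mu\rceil$, and choose $k=O(D\log D+\log N)$ with $(k+1)^{3D}q^k\le N^{-2}$. Condition on a cyclic $H_m$ and define $V_i=\operatorname{span}\{H_m^tb_l:\ t<D,\ l\le i\}$.

Suppose that $V_{i-1}$ has codimension at least $k+D$. For each nonzero polynomial $f$ of degree below $D$, the matrix $f(H_m)$ has nullity below $D$, and hence rank at least $k$ modulo $V_{i-1}$. By Lemma 4, the probability that $f(H_m)b_i\in V_{i-1}$ for some such $f$ is at most $N^{-2}$. Otherwise $\dim V_i=\dim V_{i-1}+D$. Since $D\lceil m/2\rceil\ge N$, w.h.p. $V_{\lceil m/2\rceil}$ has codimension below $k+D$.

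If $\mu\ge\log N$, then $k+D=O(\mu\log\mu)$. Because $(G,E)$ is controllable, each further power adds a dimension until the span is full.

If $\mu<\log N$, then $k+D=O(\log^2N)$ and at least $N/(3\log N)$ columns $b_i$ remain. Each falls outside a given proper subspace with probability at least $1-q$, so w.h.p. they complete the span. ∎

## IV. Reconstruction Methodologies

### A. Reconstruction from Two Power Spectra

Let $\widetilde S_{y_1}$ denote the PSD at node 1 when node 2 is grounded. As in [1], grounding leaves $S_w$ unchanged.

**Theorem 8.** Assume A1–A3. For each $h$ and $N$ there is a finite set of exceptional gains, all algebraic over the field generated by the coefficients of $h$, such that the following holds w.h.p. For every other gain and all but finitely many $\omega_0\in(-\Omega,\Omega)$:

(a) the ratio $S_{y_1}(\omega_0)/S_{y_2}(\omega_0)$ determines $G$ up to a permutation fixing nodes 1 and 2;

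(b) the ratio $S_{y_1}(\omega_0)/\widetilde S_{y_1}(\omega_0)$ determines $G$ up to a permutation fixing node 1.

*Proof.* Define the integer polynomials
$$P_i(z,\zeta)=e_i^T\operatorname{adj}(zI-G)\operatorname{adj}(\zeta I-G)^Te_i ,$$
and define $\widetilde P_1$ likewise for the grounded network. The first row of $\operatorname{adj}(zI-G)$ is $\chi_1(z)\,[1\ \ r^T(zI-H)^{-1}]$, so
$$P_1(z,\zeta)=\chi_1(z)\chi_1(\zeta)\big[1+r^T(zI-H)^{-1}(\zeta I-H^T)^{-1}r\big]. \tag{5}$$
By (3), the measured ratio is $F_1/F_2$ evaluated at $z=1/(\kappa h(\mathbf j\omega_0))$ and $\zeta=\bar z$, where
$$(F_1,F_2)=\begin{cases}(P_1,\ P_2)&\text{in case (a)},\\ \big(P_1\,\chi_2(z)\chi_2(\zeta),\ \widetilde P_1\,\chi(z)\chi(\zeta)\big)&\text{in case (b)}.\end{cases}$$

*Step 1: the measurement determines the rational function $F_1/F_2$.* Suppose that $F=F_1F_2'-F_1'F_2$ is nonzero, with homogeneous parts $F^{(d)}$. Then
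$$F\Big(\frac1{\kappa h(s)},\frac1{\kappa h(-s)}\Big)=\sum_d\kappa^{-d}F^{(d)}\Big(\frac1{h(s)},\frac1{h(-s)}\Big). \tag{6}$$
The ratio $h(s)/h(-s)$ is nonconstant, because $h$ has poles and they all lie in the open left half-plane. Each nonzero $F^{(d)}$ therefore contributes a nonzero function of $s$.

At a suitable rational $s$, (6) is thus a nonzero polynomial in $1/\kappa$. Declare exceptional the gains at which it vanishes. For any other gain, (6) has finitely many zeros in $s$. There are finitely many pairs of networks, so the step follows after excluding these zeros and those of $h$.

*Step 2: the rational function determines $F_1$ and $F_2$.* Both polynomials are symmetric, have a known degree $d$ in each variable, and have coefficient one at $z^d\zeta^d$. Their leading coefficients in $\zeta$ are $\chi_1,\chi_2$ in case (a), and $\chi_1\chi_2,\ \chi_{12}\chi$ in case (b). These are coprime by Lemma 5.

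Let $F_0$ be a common factor. Since degrees add under multiplication, its leading coefficient in $\zeta$ has degree $\deg_zF_0$. That coefficient divides two coprime polynomials, so $\deg_zF_0=0$. By symmetry, $F_0$ is constant. Thus $F_1'/F_2'=F_1/F_2$ forces $F_i'=F_i$.

In case (b) we can separate the factors. The number $P_1(\lambda,\bar\lambda)$ is the squared norm of the first row of $\operatorname{adj}(\lambda I-G)$. It is positive, since otherwise $\chi(\lambda)=\chi_1(\lambda)=0$. Hence $P_1$ has no nonconstant factor in $z$ alone, and $F_1'=F_1$ implies that $\chi_2'$ divides $\chi_2$. It follows that $\chi_2'=\chi_2$ and $P_1'=P_1$. The same argument applied to $F_2$ gives $\chi'=\chi$.

*Step 3: $P_1$ determines $(H,r)$ up to a permutation.* Suppose that $P_1'=P_1$. The leading coefficients give $\chi_1'=\chi_1$. Expanding (5) then gives $u_k^Tu_l=u_k'^Tu_l'$ for all $k,l$, where $u_k=(H^T)^kr$.

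The matrix $U=[u_0\cdots u_{N-2}]$ is invertible by minimality, so $Q=UU'^{-1}$ is rational and orthogonal. From $U'^TQ^Tu_k=U^Tu_k=U'^Tu_k'$ we get $Q^Tu_k=u_k'$ for all $k$. Therefore $r'=Q^Tr$ and $H'=Q^THQ$, and $Q$ is a permutation by Lemma 6.

*Step 4: the remaining column.* In case (b), relabel $G'$ so that $(H',r')=(H,r)$. By (1) and $\chi'=\chi$, we have $r^T(zI-H)^{-1}(a-a')=0$. Observability gives $a'=a$.

In case (a), apply Step 3 at both sensors. We obtain permutations $\pi_1,\pi_2$ such that $\pi_l(l)=l$ and $g'_{ij}=g_{\pi_l(i)\pi_l(j)}$ whenever $j\ne l$. The permutation $\pi=\pi_2\pi_1^{-1}$ then satisfies $g_{\pi(i)\pi(j)}=g_{ij}$ outside two columns.

For a fixed $\pi$ moving $t\ge2$ nodes, this imposes at least $t(N-3)$ equations between distinct off-diagonal entries. Each entry appears in at most two equations, so at least a third of the equations can be chosen to involve disjoint entries. The probability that any such $\pi$ exists is at most
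$$N^2\sum_{t\ge2}N^tq^{t(N-3)/3}\to0 .$$
Hence $\pi_1=\pi_2$. This permutation fixes both sensors and matches every column. ∎

For example, the theorem applies to $h(s)=1/(s+1)$ with the transcendental gain $\kappa=1/(\pi N)$.

**Remark 9.** One PSD cannot distinguish any two networks. By (3), $G'$ reproduces the PSD of $G$ at node 1 when its noise spectrum is $S_wW_{11}/W'_{11}$. Some exceptional networks are also unavoidable, since the edges entering an unmeasured node with no outgoing edges affect no sensor.

### B. Reconstruction from Truncated Spectra

With more sensors, inequivalent networks differ at a lower order in the gain. For $i,j\le m$, consider the power series with integer coefficients
$$F_{ij}(\alpha,\beta)=W_{ij}W'_{11}-W'_{ij}W_{11}. \tag{7}$$

**Theorem 10.** Let $2\le m\le N/2$ and $K=\lceil C_0\mu\log\mu\rceil$, with $C_0$ sufficiently large in terms of $\theta$. W.h.p., for every $G'$ not equivalent to $G$, some $F_{ij}$ has a nonzero term of total degree at most $K$.

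*Proof.* For $m=2$, the denominator of $F_{22}$ equals one at the origin, and its numerator has total degree below $4N$. The numerator is nonzero by Steps 2–4 of the preceding proof.

Let $m\ge3$. We use standard facts on minimal realizations and the Smith–McMillan form [19]. Put $\Phi(\alpha)=E^T(I-\alpha G)^{-1}E$, $D=\lfloor2\mu\rfloor$ and $K_1=2\nu+3D$.

*Claim.* Let $\Psi(\alpha)=C_*(I-\alpha G_*)^{-1}B_*$ have state dimension $N$. If $\Psi\equiv f\Phi\pmod{\alpha^{K_1}}$ for a scalar series $f$ with $f(0)=1$, then $\Psi=\Phi$.

To prove the claim, we first approximate $f$ by a rational function of low degree. Since $m(D+1)>2N$, there is a nonzero row polynomial $p(\alpha)=\sum_{k\le D}p_k\alpha^k$ with
$$\sum_kp_kE^TG^{D-k}=0,\qquad\sum_kp_kC_*G_*^{D-k}=0 .$$
Both $p\Phi$ and $p\Psi$ are then polynomials of degree below $D$, and $p\Phi\ne0$ because $\Phi(0)=I$. Divide an entry of $p\Psi$ by the corresponding nonzero entry of $p\Phi$. This gives a rational function $f_0$ of degree $d<D$ with $f_0\equiv f\pmod{\alpha^{K_1-D}}$.

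Let $R(z)=E^T(zI-G)^{-1}E$, which has McMillan degree $N$. Let $\varphi(z)=f_0(1/z)$, which has $d$ finite poles and $d$ finite zeros. At each finite point, $R$ has at most one negative Smith–McMillan exponent, because $G$ is cyclic. It has at most one positive exponent, because the strictly proper part of the Schur complement $R^{-1}$ is realized by the cyclic matrix $H_m$.

A pole of $\varphi$ of order $o$ therefore raises the degree by at least $(m-1)o$, while a zero of order $o$ lowers it by at most $o$. Hence
$$\deg(\varphi R)\ge N+(m-2)d. \tag{8}$$

By Lemma 7, $R$ has monic left and right matrix denominators of degree $\nu$. So $\varphi R$ has such denominators of degree $\nu+d$, and its Hankel matrix with $\nu+D$ block rows and columns has rank $\deg(\varphi R)$. This matrix involves fewer than $2\nu+2D=K_1-D$ Markov parameters. It therefore equals the corresponding matrix of $\Psi$, whose rank is at most $N$.

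By (8), $d=0$, so $f_0=1$. The first $2\nu$ Markov parameters of $\Psi$ and $\Phi$ now agree, and their Hankel matrix with $\nu$ block rows and columns has rank $N$. These parameters determine an $N$-dimensional realization up to similarity, which proves the claim.

Now suppose that all $F_{ij}$ vanish through total degree $K_1+\nu$. Put $\rho=W'_{11}/W_{11}=\sum_l\rho_l(\alpha)\beta^l$. Then $E^TW'E$ and $\rho\,E^TWE$ agree through that degree. Setting $\beta=0$ and applying the claim gives $\Phi'=\Phi$, so $\rho_0=1$. Since $\rho$ is symmetric in its variables, $\rho_l(0)=0$ for $l\ge1$.

By minimality, there is a rational matrix $Z$ with $G'=ZGZ^{-1}$, $ZE=E$ and $E^TZ=E^T$. Therefore
$$E^T(W'-W)E=\sum_l\beta^lE^T(I-\alpha G)^{-1}Y_l,\qquad Y_l=(Z^{-1}Z^{-T}-I)(G^T)^lE .$$
We have $Y_0=0$. Suppose that $Y_0=\dots=Y_{l-1}=0$ with $1\le l<\nu$. Then $\rho_1=\dots=\rho_{l-1}=0$, and comparing coefficients of $\beta^l$ gives
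$$E^T(I-\alpha G)^{-1}(E+Y_l)\equiv(1+\rho_l)\Phi\pmod{\alpha^{K_1}} .$$
The claim and observability give $Y_l=0$.

By Lemma 7, it follows that $Z^{-1}Z^{-T}=I$. Thus $Z$ is orthogonal and fixes $e_1,\dots,e_m$. Lemma 6 shows that it is a permutation, so $G'$ is equivalent to $G$. Finally, $K_1+\nu=O(\mu\log\mu)$. ∎

### C. Reconstruction from Finite Records

For finite records we impose regularity on the noise.

- **A4.** The noises are jointly Gaussian. For a fixed $\Lambda$, the unknown $S_w$ is $\Lambda$-Lipschitz, at most $\Lambda$ everywhere, and at least $1/\Lambda$ on $(-\Omega,\Omega)$.

Fix a compact subinterval of $(-\Omega,\Omega)$, of positive length, on which $h(\mathbf j\omega)\neq0$. On it, $h/\bar h$ covers an arc of the unit circle, which we shorten to length at most $\pi$. For each $1\le k\le K$, choose frequencies giving $k+1$ equally spaced points from one end of this arc to the other. Let $\mathcal F$ be the set of all these frequencies, so that $|\mathcal F|\le(K+1)^2$.

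**Algorithm 1** (reconstruction from $m$ sensors).

*Require:* $h$, $\kappa$, $N$, $\mathcal F$ and an integer $\ell$.

1. Record $L=\ell^3$ samples at each sensor, with spacing $1/\ell$.
2. Split the record into $\ell$ equal segments. Average their periodograms to obtain Bartlett's estimate $\widehat S_{ij}(\omega)$ for $\omega\in\mathcal F$.
3. Return a network $G'$ minimizing $\max_{i,j\le m,\ \omega\in\mathcal F}|\widehat S_{ij}W'_{11}-W'_{ij}\widehat S_{11}|$, with $W'$ evaluated at $(\kappa h,\kappa\bar h)$.

The last step searches over all $2^{N(N-1)}$ networks.

**Theorem 11.** Assume A1–A4. Let $m$ and $K$ be as in Theorem 10, and let $\kappa\le N^{-3K}$. With $\ell=\lceil\kappa^{-6K}\rceil$, Algorithm 1 returns a network equivalent to $G$ w.h.p. In particular, at $\kappa=N^{-3K}$ it uses $L=N^{54K^2}$ samples per sensor.

*Proof.* Constants here depend only on $h$, $\Omega$ and $\Lambda$. Let $G$ satisfy Theorem 10, and let $G'$ be inequivalent to it. Choose $F_{ij}$ whose lowest nonzero homogeneous part has degree $d\le K$. At $(\kappa h,\kappa\bar h)$, this part equals $(\kappa\bar h)^df(h/\bar h)$, where $f$ is a nonzero integer polynomial of degree $k\le d$.

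If $k\ge1$, Lagrange's formula for the leading coefficient, on our $k+1$ points, gives
$$1\le\max|f|\sum_{t=0}^k\frac{(Ck)^k}{t!\,(k-t)!}\le(2eC)^k\max|f| .$$
If $k=0$, then $|f|\ge1$. In either case the lowest part has modulus at least $(c_1\kappa)^d$ at some frequency in $\mathcal F$, for a constant $0<c_1\le1$.

The entries of $G^k(G^T)^l$ lie in $[0,N^{k+l}]$. The part of $F_{ij}$ of degree $t$ is therefore bounded by $\binom{t+3}{3}(\eta\kappa N)^t\le(4\eta\kappa N)^t$. For large $N$, the condition $\kappa\le N^{-3K}$ gives
$$\max_{\omega\in\mathcal F}|F_{ij}|\ge(c_1\kappa)^d-2(4\eta\kappa N)^{d+1}\ge\tfrac12(c_1\kappa)^d\ge\kappa^{2K}.$$
With exact spectra, the objective in Algorithm 1 is thus zero at $G$ and at least $c_2\kappa^{2K}$ at every inequivalent network. By (4), it suffices that all estimation errors be at most $c_2\kappa^{2K}/20$.

Uniformly over networks, $\mathbf S$ is Lipschitz and $\|\mathbf S(\omega)\|=O(1/(1+\omega^2))$. The aliased spectrum is therefore bounded, and is within $O(\ell^{-2})$ of $\mathbf S$ near $\mathcal F$. The mean of $\widehat S_{ij}$ is the aliased spectrum smoothed by a Fejér kernel. This kernel has mass $O(\ell^{-1/2})$ beyond distance $\ell^{-1/2}$, so the bias is $O(\ell^{-1/2})$.

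The samples scaled by $\ell^{-1/2}$ form a Gaussian vector with bounded covariance norm. The estimate is a quadratic form in this vector, with a matrix of Frobenius norm $\ell^{-1/2}$, so its variance is $O(1/\ell)$. Chebyshev's inequality and a union bound give failure probability
$$O\big(m^2(K+1)^2\kappa^{-4K}/\ell\big)=O\big(m^2K^2\kappa^{2K}\big)\to0 .$$
This completes the proof. ∎

### D. A Lower Bound on the Record Length

The final theorem applies to every gain allowed by A3 and permits groundings. Its proof follows the metric entropy method of Yang and Barron [20].

**Theorem 12.** Assume A1–A3 with jointly Gaussian noises, whose PSD may be known. Consider $J$ independent experiments. Each grounds an arbitrary set of nodes and samples at most $m$ outputs at $L$ times, with all these choices made in advance. If an estimator returns a network isomorphic to the random network $G$ with probability at least $1/2$, then, for large $N$,
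$$Jm^2\log^2(2JmL)\ge cN^2,$$
where $c>0$ depends only on $h$ and $\theta$.

*Proof.* We first group the networks into a small number of classes. The substitution $s=(1-\zeta)/(1+\zeta)$ maps the unit circle onto the extended imaginary axis. Since $h$ is stable and strictly proper, there is $\varrho>1$, depending only on $h$, such that $h(\pm s)$ are analytic and bounded by $3\eta/2$ on $1/\varrho\le|\zeta|\le\varrho$.

By A3, every entry of $W(\kappa h(s),\kappa h(-s))$ is bounded by $16$ on this annulus, for every network and every grounding. Its $k$-th Laurent coefficient is therefore at most $16\varrho^{-|k|}$ in modulus.

Let $\varepsilon=1/(5Jm^2L)$. For each of the at most $Jm^2$ observed entries, keep the coefficients with $|k|\le C\log(1/\varepsilon)$ and round them to a grid of mesh $\varepsilon/(C'\log(1/\varepsilon))$. Group networks by these rounded values. For suitable $C$ and $C'$, observed entries within a class differ by at most $\varepsilon$ at every frequency. The logarithm of the number of classes is $O(Jm^2\log^2(2JmL))$.

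Next, we show that the data barely distinguish members of one class. By (4), their observed spectral matrices satisfy
$$(1-\delta)\mathbf S'\preceq\mathbf S\preceq(1+\delta)\mathbf S',\qquad\delta=\tfrac94m\varepsilon\le\tfrac12 .$$
The variance of a linear combination of samples is the integral of a quadratic form in the spectral matrix. The covariance matrices of the full data $Y$ therefore satisfy the same inequalities.

The data have dimension at most $JmL$, so the Kullback–Leibler divergence between the two Gaussian laws is at most $JmL\delta^2\le1$. Comparing each network with a representative of its class bounds the mutual information:
$$I(G;Y)\le O\big(Jm^2\log^2(2JmL)\big)+1. \tag{9}$$

Finally, let $\mathsf H$ denote entropy, so that $\mathsf H(G)=\Theta(N^2)$. Given $Y$ and the event of success, at most $N!$ networks are possible. By Gibbs' inequality, the event of failure contributes at most $\mathbb E[-\mathbf 1_{\rm fail}\log\Pr(G)]$ to the conditional entropy. This is at most $\mathsf H(G)/2+O(N)$, because $-\log\Pr(G)$ has mean $\mathsf H(G)$ and variance $O(N^2)$. Hence
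$$\mathsf H(G\mid Y)\le\log2+\log N!+\tfrac12\mathsf H(G)+O(N).$$
Thus $I(G;Y)=\Omega(N^2)$, and (9) proves the theorem. ∎

Taking $J=1$ and combining Theorems 11 and 12 gives the tradeoff.

**Corollary 13.** Assume A1–A4, with $2\le m\le N/2$ sensors and no grounding. At every admissible gain, reconstruction w.h.p. requires
$$\log(2mL)=\Omega(N/m).$$
At the gain $\kappa=N^{-3K}$, it is possible with
$$\log L=O\big((N/m)^2\log^2(N/m)\log N\big).$$

## V. Conclusions

We have examined how far the measurements in power spectral topology identification can be reduced, for dense random unweighted networks with known dynamics and gain. With exact spectra and a nonexceptional gain, the minimum is two power spectra. With finite Gaussian records and no grounding, the required length grows exponentially in $N/m$ once $m\ll N/\log N$. At a suitably weak gain, this exponent is attained up to squaring and logarithmic factors. The exact exponent, the exceptional gains, and the existence of a computationally efficient algorithm remain open.

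## References

[1] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," arXiv:1308.2248, 2013.

[2] M. Nabi-Abdolyousefi and M. Mesbahi, "Network identification via node knockout," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," arXiv:1310.0375.

[5] S. Talukdar et al., "Physics informed topology learning in networks of linear dynamical systems," arXiv:1809.10535.

[6] S. Talukdar et al., "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793.

[7] A. Mauroy and J. Hendrickx, "Spectral identification of networks using sparse measurements," arXiv:1601.04364.

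[8] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Identifiability of undirected dynamical networks: a graph-theoretic approach," arXiv:1803.05247.

[9] M. Coutino et al., "State-space network topology identification from partial observations," arXiv:1906.10471.

[10] W. Wang and C.-X. Xu, "A sufficient condition for a family of graphs being determined by their generalized spectra," *European J. Combin.*, vol. 27, 2006.

[11] Z. Xiang, "Almost all graphs are determined by their generalized spectrum," arXiv:2610.11047, 2026.

[12] T. Tao and V. Vu, "Random matrices have simple spectrum," arXiv:1412.1438.

[13] V. Jain, "Quantitative invertibility of random matrices: a combinatorial perspective," arXiv:1908.11255.

[14] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[15] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

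[16] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," arXiv:2004.10543.

[17] S. O'Rourke and P. M. Wood, "Low-degree factors of random polynomials," *J. Theoret. Probab.*, vol. 32, 2019.

[18] K. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, 2006.

[19] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[20] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.
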